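\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\dvg}{\operatorname{div}}
\newcommand{\thetatil}{\widetilde\theta}

\title{The cost of nuisance parameters in private inference\\ via noisy optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

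\begin{document}
\maketitle

\begin{abstract}
Noisy gradient descent and noisy Newton methods produce a private confidence interval for one regression coefficient by privatizing all $p$ of them. We determine how much of the resulting dependence on $p$ can be removed. We consider all algorithms that access $n$ records through adaptively chosen sums with Gaussian noise, with any number of rounds and total Gaussian differential privacy budget $\mu\le1$. The target is a least squares coefficient in a sub-Gaussian, well-conditioned and possibly misspecified model. Firstly, when $n\mu\gtrsim p\log^3n$, we show that the minimax error is $n^{-1/2}+(n\mu)^{-1}+p^{3/2}(n\mu)^{-2}$ up to logarithmic factors, and we give the rate for any number of coefficients. In this range, the sample size needed for root-$n$ inference on one coefficient is $\mu^{-2}+p\mu^{-4/3}$ up to logarithms, against $p\mu^{-2}$ for the whole vector. Secondly, we show that for $n$ polynomial in $p$, one coefficient can be estimated consistently by such algorithms if and only if $n\mu\ge p^{1-o(1)}$. This second lower bound holds in the Gaussian linear model. Both barriers are specific to noisy sums: once $n\gtrsim p\log^2n$, an unrestricted mechanism has error of order $n^{-1/2}+(n\mu)^{-1}$ up to logarithms.
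\end{abstract}

\section{Introduction}

Many differentially private procedures are built from one operation: evaluate a bounded function on every record, add up the values, and release the total with Gaussian noise. Repeating this operation adaptively gives private versions of the standard iterative fitting algorithms. Avella-Medina, Bradshaw and Loh \cite{ABL} developed this idea into a general method of inference for M-estimators. They compute the estimator by noisy gradient descent or a noisy Newton method, estimate its sandwich variance from two further noisy sums, and report a Wald interval for each coefficient. Under $\mu$-Gaussian differential privacy (GDP) and in fixed dimension, their cost of privacy is $1/(n\mu)$ up to logarithms, which is optimal.

With $p$ standardized covariates, individual gradients have norm of order $\sqrt p$, so each coordinate of these estimators carries noise of order $\sqrt p/(n\mu)$. An analyst who wants one coefficient, and includes the other covariates only as controls, therefore pays for $p-1$ numbers that she never reports. In this paper, we ask whether any method built from noisy sums can avoid this cost. We study least squares coefficients under a sub-Gaussian law with well-conditioned design, without assuming a linear regression function. Writing $N=n\mu$ and taking $\mu\le1$, our contributions are the following:
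\begin{enumerate}[(a)]
\item The minimax rate: For $N\gtrsim p\log^3n$, the best coordinatewise error for $s$ prespecified coefficients is, up to logarithmic factors,
\begin{equation}\label{eq:rate}
r_s=\frac1{\sqrt n}+\frac{\sqrt s}{N}+\min\left\{\frac{\sqrt s\,p^{3/2}}{N^2},\ \frac{\sqrt p}{N}\right\}.
\end{equation}
The last term is the cost of the nuisance parameters. The lower bound allows arbitrary features, any number of rounds and reuse of the data. A debiased form of noisy gradient descent attains it.

\item The threshold for consistency: If $N=p^{1-\gamma}$ for a small fixed $\gamma>0$ and $n$ is polynomial in $p$, the minimax error for one coefficient is $\exp\{-\Theta(1/\gamma)\}$ for large $p$, so it does not tend to zero. The lower bound holds in the Gaussian linear model. By contrast, when $n\gtrsim p\log^2n$, an unrestricted $\mu$-GDP mechanism has privacy cost $O(\log^3(n)/N)$.

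\item Inference: The debiased estimator gives an asymptotically exact Wald interval, with the non-private sandwich width, once $n\ge(\mu^{-2}+p\mu^{-4/3})\log^5n$ and the sandwich variance is bounded below. For $N\ge p$, this sample size is necessary up to the logarithm. The rate \eqref{eq:rate} also holds for all interactive $\varepsilon$-locally private protocols, with $N=\varepsilon\sqrt n$.
\end{enumerate}

Table~\ref{tab} summarizes the rates. The privacy terms are comparable to or larger than the sampling error mainly when $\mu$ is small. This happens when a budget is shared among many analyses, or when noise is added at many places. For instance, if $J$ sites each add the noise required for $\mu_0$-GDP and their reports are summed, then $\mu=\mu_0/\sqrt J$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & $0<a<1$ & $1<a<3/2$ & $a\ge3/2$\\
\hline
Noisy sums, all coefficients & $1$ & $p^{1/2-a}$ & $p^{1/2-a}$\\
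Noisy sums, one coefficient & $1$ & $p^{3/2-2a}$ & $p^{-a}$\\
Unrestricted GDP, one coefficient (upper bound) & $p^{-a}$ & $p^{-a}$ & $p^{-a}$\\
\hline
\end{tabular}
\caption{Coordinatewise error up to logarithms, when $N=p^a$ and $n=p^b$ with $b>\max\{1,2a\}$, so that the sampling error is negligible.}
\label{tab}
\end{table}

\subsection{Related literature}

Cai, Wang and Zhang \cite{CWZ,CWZ2} established the cost of privacy for a whole regression vector through tracing and score attacks. The case $s=p$ of \eqref{eq:rate} is the GDP form of their rate, and the first two terms of \eqref{eq:rate} are standard. Such attacks apply to every private mechanism, so they cannot detect the nuisance cost studied here.

Asi, Duchi and Talwar \cite{ADT} and Brown, Linder, Majid and Singhal \cite{BLMS} give $(\varepsilon,\delta)$-private mechanisms for a single parameter, based on stability certificates and on subsampling, respectively. These mechanisms are not noisy sums. The first of these papers observes that gradient methods do not seem to adapt to local stability, and our lower bounds give a precise form to this observation. Hung \cite{Hung} asks how high-dimensional nuisance parameters affect private tests for a subset of coefficients. In the local model, Duchi and Ruan \cite{DR} treat scalar functionals of a fixed parametric model, and Butucea, Rohde and Steinberger \cite{BRS} find elbows in the rates for quadratic functionals of a density. Kormos and van der Vaart \cite{KvdV} study private doubly robust inference. To our knowledge, neither the last term of \eqref{eq:rate} for $s\ll p$ nor the threshold in (b) was previously known.

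Our proofs borrow from several sources. The lower bound in (a) reduces to a two-party inner product problem. The anti-concentration step, Lemma~\ref{lem:anti}, is a relative entropy version of arguments for the Gap-Hamming problem \cite{CR,Vidick,Sherstov}, and inner products were used to separate two-party from central privacy in \cite{MMPRTV}. The upper bound uses an orthogonal score \cite{DML}, with the two nuisance estimates fitted on separate samples as in \cite{NR}. Thresholds of the form $p^{1-1/k}$ occur without privacy in the work of Kong and Valiant \cite{KV}. The proof of (b) combines interpolation with bounds on higher derivatives of an acceptance probability, as Bansal and Sinha \cite{BS} do for decision trees. Its main new ingredient is Lemma~\ref{lem:high}, a higher-order score attack that uses the additive form of the mechanism.

\subsection{Outline}

Section~\ref{sec:back} defines the algorithms and the statistical model. Section~\ref{sec:rate} gives the minimax rate, and Section~\ref{sec:cons} gives the threshold for consistency. Section~\ref{sec:inf} derives the consequences for confidence intervals and local privacy, and Section~\ref{sec:disc} lists open questions. The proofs are in the appendices.

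\section{Background}\label{sec:back}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm of a matrix or tensor. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_r$ may also depend on $r$. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $I(\cdot\,;\cdot)$. Throughout,
\[
n\ge3,\qquad 0<\mu\le1,\qquad N=n\mu,\qquad \ell=\log n.
\]

\subsection{Noisy-sum algorithms}

A mechanism is $\mu$-GDP if distinguishing its outputs on two data sets that differ in one record is at least as hard as distinguishing $\cN(0,1)$ from $\cN(\mu,1)$. We use two facts from \cite{DRS}. Adding $\cN(0,\Delta^2\mu^{-2}I)$ noise to a statistic of sensitivity $\Delta$ is $\mu$-GDP. An adaptive composition of $\mu_k$-GDP mechanisms is $(\sum_k\mu_k^2)^{1/2}$-GDP.

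\begin{definition}[Noisy-sum algorithm]\label{def:ns}
Fix $K<\infty$ and numbers $\mu_{k,i}\ge0$ with $\sum_{k\le K}\mu_{k,i}^2\le\mu^2$ for each $i\le n$. In round $k$, a noisy-sum algorithm with budget $\mu$ observes
\[
Y_k=\sum_{i=1}^n\phi_{k,i}(z_i)+Z_k.
\]
Here the $Z_k$ are independent standard Gaussian vectors of arbitrary finite dimensions. The measurable maps $\phi_{k,i}$ may depend on $Y_1,\dots,Y_{k-1}$ and satisfy $\sup_z\|\phi_{k,i}(z)\|\le\mu_{k,i}/2$. The output is any measurable function of the transcript $T=(Y_1,\dots,Y_K)$.
\end{definition}

Such an algorithm is $\mu$-GDP, and it can obtain internal randomness from a round with zero features. After rescaling, the definition contains the gradient, Newton, line search and sandwich steps of \cite{ABL}, for every admissible loss and weight function. It also contains clipped gradient descent and sufficient statistic perturbation.

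\subsection{Least squares coefficients}

The records $z_i=(x_i,y_i)\in\R^p\times\R$ are i.i.d.\ from a law $P$ in the class $\cP_p$ defined by the following condition.

\begin{condition}\label{cond}
The matrix $\Sigma=\E[xx^\top]$ satisfies $\|\Sigma-I\|\le1/2$, and $\E\exp\{(v^\top z)^2/16\}\le2$ for every unit vector $v\in\R^{p+1}$.
\end{condition}

The parameter is $\theta=\Sigma^{-1}\E[xy]$. Since $\theta^\top\Sigma\theta\le\E y^2\le12$, we have $\|\theta\|\le5$. Its sandwich variance is
\[
V=\Sigma^{-1}\,\E[xx^\top(y-x^\top\theta)^2]\,\Sigma^{-1}.
\]
We measure the accuracy for the first $s$ coefficients by the minimax radius
\[
\cR_s=\inf\Big\{r:\ \text{some }\thetatil\text{ satisfies }\sup_{P\in\cP_p}\max_{j\le s}\PP\big(|\thetatil_j-\theta_j|>r\big)\le\tfrac14\Big\},
\]
where $\thetatil$ ranges over noisy-sum algorithms with budget $\mu$.

\section{The minimax rate for a few coefficients}\label{sec:rate}

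\subsection{Lower bound}

Our first result is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,p_0$ with the following property. Let $p\ge p_0$, $1\le s\le p$ and $N\ge p$. For every noisy-sum estimator $\thetatil$ with budget $\mu$, there are $P\in\cP_p$ and $j\le s$ such that $\PP(|\thetatil_j-\theta_j|>cr_s)\ge1/2$. In particular, $\cR_s\ge cr_s$.
\end{theorem}

The hard laws for the last term of \eqref{eq:rate} are mixtures of two Gaussian populations. Take $s=1$. The first population reveals a vector $a$ that links the covariate of interest to the controls. The second reveals a vector $b$ that links the controls to the response. The pooled coefficient is close to $-a^\top b/4$. A noisy sum splits into one message from each population, so $a$ and $b$ remain independent given these messages. If their coordinates are a small multiple of $\sqrt p/N$, the messages reveal only a small fraction of their entropy. The inner product then keeps its prior spread, which is of order $p^{3/2}/N^2$.

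\subsection{Debiased noisy gradient descent}\label{sec:alg}

Given a batch of $m$ records, a function $\psi$ and a level $B$, let $\avg(\psi)$ be the batch mean of $\psi(z_i)\min\{1,B/\|\psi(z_i)\|_F\}$, with independent $\cN(0,4B^2/(m\mu)^2)$ noise added to each entry. The functions used below have the form $\psi(z)=W^\top zz^\top W'$, where $W$ and $W'$ are known from earlier rounds. For these we take
\begin{equation}\label{eq:level}
B=64\,\ell\,\|W\|_F\|W'\|_F.
\end{equation}
Every call uses a new batch, so the whole procedure is a noisy-sum algorithm with budget $\mu$.

Let $K=\lceil\ell\rceil$, $m=\lfloor n/\ell^2\rfloor$ and $E=(e_1,\dots,e_s)\in\R^{p\times s}$. Starting from $\theta^{(0)}=0$ and $U^{(0)}=E$, run $K$ steps of
\begin{align}
\theta^{(k+1)}&=\theta^{(k)}+\avg\big(x(y-x^\top\theta^{(k)})\big),\label{eq:gd}\\
U^{(k+1)}&=U^{(k)}+E-\avg\big(xx^\top U^{(k)}\big).\label{eq:gdU}
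\end{align}
The second iteration estimates $\Sigma^{-1}E$. Set aside one more batch of size $m$ for use in Section~\ref{sec:inf}. With all the remaining records as the last batch, output
\begin{equation}\label{eq:debias}
\thetatil=E^\top\theta^{(K)}+\avg\big(U^{(K)\top}x(y-x^\top\theta^{(K)})\big).
\end{equation}

\begin{theorem}\label{thm:upper}
There are absolute constants $C_0,C$ such that $\cR_s\le C\ell^6r_s$ whenever $1\le s\le p$ and $N\ge C_0p\ell^3$. The bound is attained by \eqref{eq:debias} if $N\ge C_0\sqrt s\,p\ell^3$, and by $E^\top\theta^{(K)}$ otherwise.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{remark}
The minimum in \eqref{eq:rate} switches at $s=(N/p)^2$. An analyst who wants more coefficients than this may as well release the entire vector, as in \cite{ABL}. For $N=p\,\mathrm{polylog}(n)$, the whole vector is as cheap as a single coefficient, up to logarithms.
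\end{remark}

\section{The threshold for consistency}\label{sec:cons}

\subsection{Noisy sums below the dimension}

The privacy terms of $r_1$ are of order $p^{-1/2}$ at $N=p$. One might therefore expect consistency to persist down to $N=p^{3/4}$, or even to $N=\sqrt p$. The next theorem shows that the exponent of the error instead jumps from $-1/2$ to $0$.

\begin{theorem}\label{thm:cons}
There are absolute constants $c,C$ such that the following holds for every $\gamma\in(0,1/4]$ and all $p\ge p_0(\gamma)$.
\begin{enumerate}[(i)]
\item If $N\le p^{1-\gamma}$, then $\cR_1\ge c\,2^{-4/\gamma}$. This remains true when $\cP_p$ is restricted to centered Gaussian laws.
\item If $N\ge p^{1-\gamma}$ and $\log n\le p^{\gamma/4}$, then $\cR_1\le C\,2^{-1/(4\gamma)}$.
\end{enumerate}
Consequently, if $p\to\infty$ and $\log n=O(\log p)$, then $\cR_1\to0$ if and only if $\liminf\log N/\log p\ge1$.
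\end{theorem}

Part (i) is proved in Appendix~\ref{app:cons}, and part (ii) in Appendix~\ref{app:upper}. In the hard design, the first covariate is correlated with a hidden direction, which is correlated with a second hidden direction, and so on. The coefficient depends on every link of this chain, but noisy sums cannot detect the links beyond depth $1/\gamma$.

\begin{remark}
Part (i) places no restriction on $n$. Since the linear model is correct there, it also applies to Huber, Mallows and Schweppe regression, which have the same target. The proof is unchanged if $y$ is independent of $x$, in which case $V_{11}=(\Sigma^{-1})_{11}$. Hence no noisy-sum algorithm estimates even one entry of the sandwich variance consistently when $N\le p^{1-\gamma}$.
\end{remark}

\subsection{Comparison with unrestricted mechanisms}

The following proposition shows that privacy alone does not force these costs. It is a GDP statement in the spirit of \cite{ADT,BLMS}, proved in Appendix~\ref{app:ext} by the Lipschitz extension method of \cite{BBDS,KNRS}. We make no claim about running time.

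\begin{proposition}\label{prop:ext}
If $n\ge Cp\ell^2$, there is a $\mu$-GDP estimator $\thetatil_1$ such that, for every $P\in\cP_p$,
\[
\PP\Big(|\thetatil_1-\theta_1|>C\sqrt{\ell/n}+C\ell^3/N\Big)\le\tfrac14.
\]
\end{proposition}

For example, let $n=p^2$ and $\mu=p^{-3/2}$. The unrestricted mechanism has error $p^{-1/2}$ up to logarithms, while $\cR_1$ stays bounded away from zero.

\section{Consequences for inference}\label{sec:inf}

\subsection{Wald intervals}

Take $s=1$, and let $\psi$ and $B$ be the scalar function and the level used in \eqref{eq:debias}. On the reserved batch, compute $\widetilde V=\avg(\psi^2)$ with level $B^2$. Thus one noisy scalar replaces the two noisy matrices of the private sandwich formula.

\begin{corollary}\label{cor:wald}
\begin{enumerate}[(i)]
\item Let $n\to\infty$, and let $p$, $\mu$ and $P\in\cP_p$ vary with $n$. Suppose that $V_{11}$ is bounded away from zero and that $n\ge(\mu^{-2}+p\mu^{-4/3})\ell^5$. Then
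\[
\widetilde V/V_{11}\to_p1\qquad\text{and}\qquad \sqrt n\,(\thetatil_1-\theta_1)/|\widetilde V|^{1/2}\to_d\cN(0,1).
\]
\item Conversely, let $N\ge p\ge p_0$. Suppose that a noisy-sum interval for $\theta_1$ has, under every $P\in\cP_p$, coverage at least $0.9$ and length at most $M/\sqrt n$ with probability at least $0.9$. Then $n\ge c_M(\mu^{-2}+p\mu^{-4/3})$, where $c_M>0$ depends only on $M$.
\end{enumerate}
\end{corollary}

\subsection{Local privacy}

The transcript of an $\varepsilon$-locally private protocol, with arbitrary interaction, has a density of the form $\prod_iq_i(t,z_i)$, where $q_i(t,z)\le e^\varepsilon q_i(t,z')$ for all $t,z,z'$. We take this property as the definition.

\begin{corollary}\label{cor:ldp}
Let $0<\varepsilon\le1$. Theorem~\ref{thm:lower} and the bound of Theorem~\ref{thm:upper} hold for $\varepsilon$-locally private protocols in place of noisy-sum algorithms, with $N=\varepsilon\sqrt n$.
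\end{corollary}

Thus, for $n\varepsilon^2\gtrsim p^2\ell^6$, the locally private rate for one coefficient is $(n\varepsilon^2)^{-1/2}+p^{3/2}/(n\varepsilon^2)$ up to logarithms. The dimension-free term dominates only when $n\varepsilon^2\gtrsim p^3$. Both corollaries are proved in Appendix~\ref{app:upper}.

\section{Discussion}\label{sec:disc}

When few coefficients are of interest, the intervals obtained from noisy optimization can be shortened by a polynomial factor in the dimension. We have identified this factor up to logarithms, and shown that no choice of features or number of rounds improves on it. Unrestricted mechanisms can do polynomially better still.

Three limitations suggest further work. Our proof of the term $p^{3/2}/N^2$ uses a misspecified model, and we do not know whether this term is necessary in the Gaussian linear model. Our upper bounds concern least squares; for other losses the score is nonlinear in the parameter, which creates an additional bias. Finally, Definition~\ref{def:ns} accounts for privacy by composition, so it does not cover guarantees that rely on hidden subsampling or hidden iterates.

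\appendix

\section{The likelihood of a transcript}\label{app:lik}

In this appendix we allow budgets $\mu\le2$. For a fixed transcript $T$, let $\Phi_i(z)$ be the concatenation of $\phi_{1,i}(z),\dots,\phi_{K,i}(z)$, so that $\|\Phi_i(z)\|\le\mu/2$. For $J\subseteq\{1,\dots,n\}$, let $\PP_{-J}$ and $\E_{-J}$ refer to the run in which the terms $i\in J$ are omitted from every sum. Put
\[
Z=T-\sum_{i\notin J}\Phi_i(z_i),\qquad h_i(z)=\exp\big\{\langle\Phi_i(z),Z\rangle-\tfrac12\|\Phi_i(z)\|^2\big\}.
\]

\begin{lemma}\label{lem:insert}
For fixed data, the laws of $T$ satisfy
\begin{equation}\label{eq:insert}
\frac{d\PP}{d\PP_{-J}}=\prod_{i\in J}h_i(z_i)\prod_{i,j\in J,\ i<j}e^{-\langle\Phi_i(z_i),\Phi_j(z_j)\rangle}.
\end{equation}
Moreover, for $i\in J$, every fixed $z$ and every $r\ge1$, we have $\E_{-J}|h_i(z)-1|^r\le C_r\mu^r$ and $\E_{-J}h_i(z)^{-r}\le C_r$.
\end{lemma}

\begin{proof}
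The density of $T$ is a constant times $\exp\{-\frac12\|T-\sum_i\Phi_i(z_i)\|^2\}$. Expanding the square gives \eqref{eq:insert}. Under $\PP_{-J}$, the vector $Z$ is the concatenated noise, and $\phi_{k,i}(z)$ is determined before $Z_k$ is drawn. Hence $\E_{-J}e^{t\langle\Phi_i(z),Z\rangle}\le e^{t^2\mu^2/8}$ for all real $t$. The moment bounds follow, using $|e^w-1|\le|w|e^{|w|}$.
\end{proof}

The next lemma is the Fisher information form of the score attack \cite{CWZ2}; see \cite{BCO} for the local model. We include the short proof.

\begin{lemma}\label{lem:info}
Let the $z_i$ be independent nondegenerate Gaussian vectors whose laws depend smoothly on a parameter $\vartheta$, with scores satisfying $\E S_iS_i^\top\preceq I$. Let $T$ be the transcript of a noisy-sum algorithm, with $N=n\mu$, or of an $\varepsilon$-locally private protocol, with $\varepsilon\le1$ and $N=\varepsilon\sqrt n$. If $\vartheta\sim\cN(0,\sigma^2I)$ is split into blocks $\vartheta_j$, then
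\[
\sum_jI(\vartheta_j;T\mid\vartheta_{-j})\le C\sigma^2\min\{N^2,\ n\dim\vartheta\}.
\]
\end{lemma}

\begin{proof}
Apply the Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(g)\le\frac{\sigma^2}2\E[\|\nabla g\|^2/g]$ to the density of $T$ as a function of $\vartheta_j$, integrate over $T$ and $\vartheta_{-j}$, and sum over $j$. This bounds the left side by $\frac{\sigma^2}2\E\|\sum_i\E[S_i\mid T,\vartheta]\|^2$. Jensen's inequality gives the bound with $n\dim\vartheta$. For the other bound, fix $\vartheta$, and let $P_i$ be the law of $z_i$. We use Bessel's inequality in the form $\|\int S_ig\,dP_i\|^2\le\int g^2dP_i$.

For noisy sums, apply Lemma~\ref{lem:insert} with $J=\{i\}$. Since $S_i$ is centered,
\[
\E\big\|\E[S_i\mid T,z_{-i}]\big\|^2=\E_{-J}\frac{\|\int S_i(h_i-1)\,dP_i\|^2}{\int h_i\,dP_i}
\le\E_{-J}\Big[\int(h_i-1)^2dP_i\int h_i^{-1}dP_i\Big]\le C\mu^2.
\]
Jensen's and Minkowski's inequalities give $\E\|\sum_i\E[S_i\mid T]\|^2\le CN^2$.

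For a local protocol, the $z_i$ are independent given $T$, so the vectors $\E[S_i\mid T]$ are orthogonal in $L^2$. The conditional density of $z_i$ with respect to $P_i$ lies in $[e^{-\varepsilon},e^\varepsilon]$, so each of these vectors has norm at most $e^\varepsilon-1$. This gives the bound $Cn\varepsilon^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Main argument}

It suffices to prove the bound for each of the three terms of \eqref{eq:rate}. Replacing $s$ by $\min\{s,\lfloor p/2\rfloor\}$ changes $r_s$ by a bounded factor, so assume $s\le p/2$ and put $q=p-s$. Below, $\kappa$ and $\delta$ are small absolute constants.

\paragraph{The first two terms.}
Let $x\sim\cN(0,I)$ and $y\mid x\sim\cN(x^\top\theta,1)$. This law is in $\cP_p$ when $\|\theta\|\le1/2$. Draw $\theta_1,\dots,\theta_s$ independently from $\cN(0,\sigma^2)$ with $\sigma^2=\kappa s/N^2$, and set the other coordinates to zero. Then $\PP(\|\theta\|>1/2)\le4\kappa$. By Lemma~\ref{lem:info}, some $j\le s$ has $I(\theta_j;T)\le I(\theta_j;T\mid\theta_{-j})\le C\kappa$. Pinsker's inequality gives
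\[
\PP(|\thetatil_j-\theta_j|\le\delta\sigma)\le\delta+C\sqrt\kappa.
\]
This proves the bound $c\sqrt s/N$. The same argument with one random coordinate and $\sigma^2=\kappa/n$ proves the bound $c/\sqrt n$.

\paragraph{The mixture.}
Write $x=(d,w)\in\R^s\times\R^q$. Let $d$, $g\in\R^q$ and $\xi\in\R$ be independent standard Gaussians. Given $A\in\R^{q\times s}$ and $b\in\R^q$, each record has one of two types, chosen by a fair coin:
\[
\text{type 1: } w=Ad+g,\ y=\xi;\qquad\qquad\text{type 2: } w=g,\ y=b^\top w+\xi.
\]
The score of a type 1 record for $A$ is $gd^\top$, and the score of a type 2 record for $b$ is $\xi g$. Both have identity covariance. The mixture has
\[
\Sigma=\begin{pmatrix}I&A^\top/2\\A/2&I+AA^\top/2\end{pmatrix},\qquad \E[xy]=\begin{pmatrix}0\\b/2\end{pmatrix}.
\]
Let $G=\{\|A\|\le1/2,\ \|b\|\le1/2\}$. On $G$, we have $\|\Sigma-I\|\le3/8$, and each type is Gaussian with covariance at most $\frac94I$. Hence the mixture lies in $\cP_p$.

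Let $a_j$ be the $j$th column of $A$, and put $M_j=(I+\frac14\sum_{l\ne j}a_la_l^\top)^{-1}$. The normal equations and the Sherman--Morrison formula give, for $j\le s$,
\begin{equation}\label{eq:thetaj}
\theta_j=-\tfrac14\,a_j^\top\big(I+\tfrac14AA^\top\big)^{-1}b=-\frac{b^\top M_ja_j}{4+a_j^\top M_ja_j}.
\end{equation}
Give $A$ and $b$ independent centered Gaussian entries with variances
\[
\sigma_A^2=\kappa\min\{sp/N^2,\ 1/p\},\qquad\sigma_b^2=\kappa p/N^2\le\kappa/p.
\]
Then $\E\|A\|\le\sigma_A(\sqrt q+\sqrt s)\le2\sqrt\kappa$ and $\E\|b\|\le\sqrt\kappa$, so $\PP(G)\ge1-6\sqrt\kappa$.

\paragraph{Splitting the sums.}
Let $\omega$ be the vector of types. In each round, reveal the two vectors
\[
Y_k^{(t)}=\sum_{i:\,\omega_i=t}\phi_{k,i}(z_i)+Z_k^{(t)}/\sqrt2,\qquad t=1,2,
\]
with independent standard Gaussian $Z_k^{(t)}$, and pass their sum to the algorithm. This does not change the law of its output. Call the refined transcript $T'$.

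Given $\omega$, the density of $T'$ is a product of two factors, each involving the records of one type only. After the records are integrated out, the first factor depends on $A$ only and the second on $b$ only. Hence $A$ and $b$ are independent given $(\omega,T')$.

Also, given $\omega$, the vector $\sqrt2\,T'$ is the transcript of a noisy-sum algorithm with budget $\sqrt2\mu$. Apply Lemma~\ref{lem:info} to $A$ with $b$ fixed, and to $b$ with $A$ fixed. As $A$ and $b$ are independent, dropping the conditioning on the fixed parameter cannot increase the information. Therefore
\[
\sum_{j\le s}I(a_j;T'\mid A_{-j},\omega)\le C\kappa sp,\qquad I(b;T'\mid\omega)\le C\kappa p.
\]
Fix an index $j$ whose term in the sum is at most $C\kappa p$.

\paragraph{Conclusion.}
Condition on $(\omega,T',A_{-j})$, which fixes $\thetatil_j$ and $M_j$. The vectors $\zeta=a_j/\sigma_A$ and $\zeta'=b/\sigma_b$ are then independent. The relative entropies of their conditional laws with respect to $\cN(0,I_q)$ have expectation at most $C\kappa p$. If $\|A_{-j}\|\le1/2$, then $M_j\succeq\frac12I$.

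Put $r=\delta\sigma_A\sigma_b\sqrt q/5$. On $G$, the denominator in \eqref{eq:thetaj} is at most $5$. So on $G$, the event $|\thetatil_j-\theta_j|\le r$ implies
\[
|\zeta'^\top M_j\zeta-t(\zeta)|\le\delta\sqrt q,\qquad\text{where }\ t(\zeta)=-\frac{(4+\sigma_A^2\zeta^\top M_j\zeta)\,\thetatil_j}{\sigma_A\sigma_b}.
\]
Applying Lemma~\ref{lem:anti} conditionally and averaging gives
\[
\PP\big(G,\ |\thetatil_j-\theta_j|>r\big)\ge1-6\sqrt\kappa-C(\delta+\kappa+1/p)\ge\tfrac12
\]
for suitable $\kappa$, $\delta$ and $p_0$. Hence some $(A,b)\in G$ has error probability at least $1/2$. Since $r\ge c\min\{\sqrt s\,p^{3/2}/N^2,\sqrt p/N\}$, the proof is complete. \qed

\subsection{Supporting lemma}

\begin{lemma}\label{lem:anti}
Let $q\ge2$, and let $\zeta\sim\pi$ and $\zeta'\sim\pi'$ be independent vectors in $\R^q$. Let $D$ and $D'$ be the relative entropies of $\pi$ and $\pi'$ with respect to $\cN=\cN(0,I_q)$. If $M\succeq\frac12I$ is symmetric, then for every measurable function $t$ and every $\delta>0$,
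\[
\PP\big(|\zeta'^\top M\zeta-t(\zeta)|\le\delta\sqrt q\big)\le7\delta+C(D+D'+1)/q.
\]
\end{lemma}

\begin{proof}
We use the variational inequality $\E_\pi F\le\mathrm{KL}(\pi\|\cN)+\log\E_{\cN}e^F$ twice.

Let $H$ be a subspace of dimension at most $q/2$, and let $\mathcal E$ be the set of points within distance $\sqrt q/2$ of $H$. The chi-squared lower tail bound gives $\cN(\mathcal E)\le e^{-cq}$. Taking $F=cq\mathbf 1_{\mathcal E}$ yields $\pi(\mathcal E)\le\eta:=(D+\log2)/(cq)$.

Let $m=\lfloor q/2\rfloor$, and draw $\zeta_1,\dots,\zeta_m$ independently from $\pi$. Call $i$ good if $\zeta_i$ is at distance more than $\sqrt q/2$ from the span of its predecessors. Each $i$ is good with probability at least $1-\eta$. Fix the $\zeta_i$, and let
\[
F(\zeta')=\#\{i\text{ good}:\ |\zeta'^\top M\zeta_i-t(\zeta_i)|\le\delta\sqrt q\}.
\]
Suppose that $\zeta'\sim\cN$ and that $i$ is good. Given the forms $\zeta'^\top M\zeta_l$ for $l<i$, the form $\zeta'^\top M\zeta_i$ is Gaussian with standard deviation at least $\sqrt q/4$. So $i$ is counted with conditional probability at most $4\delta$, and
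\[
\log\E_{\cN}e^F\le m\log\{1+4\delta(e-1)\}\le7m\delta.
\]
Hence $\E_{\pi'}F\le D'+7m\delta$. If $P_*$ is the probability in the statement, averaging over the $\zeta_i$ gives $m(P_*-\eta)\le D'+7m\delta$, as required.
\end{proof}

\section{Proofs for debiased noisy gradient descent}\label{app:upper}

We first dispose of the clipping. By Condition~\ref{cond} and convexity, every fixed matrix $W\ne0$ satisfies $\E\exp\{\|W^\top z\|^2/(16\|W\|_F^2)\}\le2$. Hence
\begin{equation}\label{eq:tail}
\PP\big(\|W^\top z\|^2>64\ell\|W\|_F^2\big)\le2n^{-4}.
\end{equation}
Each record is used once, with matrices $W,W'$ that are independent of it. By \eqref{eq:level}, the algorithm therefore agrees with its unclipped version, run with the same noise, except with probability $4n^{-3}$. All moments below refer to the unclipped version. For $t\in\{1,s\}$ and a large absolute constant $C_1\ge1$, set
\[
v_t=C_1\Big(\frac1m+\frac{tp\ell^2}{(m\mu)^2}\Big).
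\]

\subsection{Main arguments}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $C_0$ is large, then $n$ is large, $m\ge n/(2\ell^2)$, and the last batch has $n_0\ge n/2$ records. With $\alpha=\ell^2/n$ and $\beta=p\ell^6/N^2$, we have $v_t\le C(\alpha+t\beta)$. Hence $N\ge C_0\sqrt t\,p\ell^3$ implies $pv_t\le1/2$. Note also that $4^{-K}\le1/n\le v_t$.

Let $\Delta=\theta^{(K)}-\theta$. Lemma~\ref{lem:gd} gives $\E\Delta\Delta^\top\preceq Cv_1I$. So each coordinate of $\theta^{(K)}$ has root mean squared error at most $C\ell^3(n^{-1/2}+\sqrt p/N)$. If $N<C_0\sqrt s\,p\ell^3$, then $\sqrt p/N\le C_0\ell^3\sqrt s\,p^{3/2}/N^2$, and this error is at most $C\ell^6r_s$.

Now suppose that $N\ge C_0\sqrt s\,p\ell^3$. Let $\Lambda_j$ be the $j$th column of $U^{(K)}-\Sigma^{-1}E$. Lemma~\ref{lem:gd} gives $\E\|\Lambda_j\|^2\le Cpv_s$. Given the past, the $j$th coordinate of the average in \eqref{eq:debias} has mean $-(\Sigma^{-1}e_j+\Lambda_j)^\top\Sigma\Delta$. Thus
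\begin{equation}\label{eq:decomp}
\thetatil_j-\theta_j=-\Lambda_j^\top\Sigma\Delta+\Xi_j,
\end{equation}
where $\Xi_j$ is the centered sampling and privacy noise of the last batch. The iterates $U^{(K)}$ and $\theta^{(K)}$ are independent, and their columns have bounded second moments. It follows that
\[
\E\Xi_j^2\le C\Big(\frac1n+\frac{s\ell^2}{N^2}\Big),\qquad
\E(\Lambda_j^\top\Sigma\Delta)^2\le Cpv_1v_s\le Cp(\alpha+\beta)(\alpha+s\beta).
\]
Since $p(\alpha+s\beta)\le C$, the last expression is at most $C(\alpha+ps\beta^2)\le C\ell^{12}(1/n+sp^3/N^4)$. As $N\ge\sqrt s\,p$, the minimum in \eqref{eq:rate} is its first argument. So the root mean squared error is again at most $C\ell^6r_s$. Chebyshev's inequality finishes the proof in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}(ii)]
Run only \eqref{eq:gd}, with $K=\lfloor1/(4\gamma)\rfloor$ and $m=\lfloor n/K\rfloor$. For large $p$, we have $1+pv_1\le C_\gamma p^{5\gamma/2}\le p^{3\gamma}$. Lemma~\ref{lem:gd} gives
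\[
\E(\theta_1^{(K)}-\theta_1)^2\le25\cdot4^{-K}+35p^{-1/4},
\]
and Chebyshev's inequality yields the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wald}]
(i) The hypothesis gives $N\ge p\ell^5$, $N\ge\sqrt n$ and $n_0/n\to1$. It also gives
\[
pv_1\to0,\qquad npv_1^2\le C\Big(\frac{p\ell^4}n+\frac{p^3\ell^{12}}{n^3\mu^4}\Big)\to0,\qquad\frac{n\ell^2}{N^2}\to0.
\]
So in \eqref{eq:decomp}, both the product term and the privacy noise are $o_p(n^{-1/2})$, and $\|\Lambda_1\|+\|\Delta\|\to_p0$.

Let $\psi^*(z)=e_1^\top\Sigma^{-1}x(y-x^\top\theta)$. It has mean zero, variance $V_{11}$ and a bounded fourth moment. Condition~\ref{cond} gives $\int(\psi-\psi^*)^2dP\to_p0$. Hence $\thetatil_1-\theta_1$ equals the mean of $\psi^*$ over the last batch plus $o_p(n^{-1/2})$, and Lyapunov's theorem applies. Finally,
\[
\widetilde V=\int\psi^2dP+O_p\big(m^{-1/2}+\ell^2/(m\mu)\big)=V_{11}+o_p(1).
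\]

(ii) The midpoint of the interval has error at most $M/\sqrt n$ with probability at least $0.8$. Theorem~\ref{thm:lower} then gives $c(N^{-1}+p^{3/2}N^{-2})\le M/\sqrt n$, which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ldp}]
For the lower bound, repeat Appendix~\ref{app:lower} with $T'=T$. Given $\omega$, the density already factors over the two types, and Lemma~\ref{lem:info} covers local protocols.

For the upper bound, we use the $\varepsilon$-private randomizer of \cite{DJW} for vectors of norm at most $B$ in dimension $D$. It is unbiased, and its output is uniform on a random hemisphere of radius $O(B\sqrt D/\varepsilon)$. Its covariance is therefore at most $CB^2\varepsilon^{-2}I$. Apply it to each clipped value $\psi(z_i)$, in place of the Gaussian noise. With $\mu=\varepsilon/\sqrt n$, the noise in a batch mean is conditionally centered, with covariance at most $CB^2/(m\varepsilon^2)\,I\preceq CB^2/(m\mu)^2\,I$. The proof of Theorem~\ref{thm:upper} uses no other property of the noise.
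\end{proof}

\subsection{Supporting lemma}

\begin{lemma}\label{lem:gd}
Consider \eqref{eq:gd} with $t=1$, or \eqref{eq:gdU} with $t=s$, for any batch size $m$. Let $\Delta_j^{(k)}$ be the columns of $\theta^{(k)}-\theta$ or of $U^{(k)}-\Sigma^{-1}E$, respectively. Put $\rho_k=\max_j\E\|\Delta^{(k)}_j\|^2$ and $\tau_k=\max_j\|\E\Delta_j^{(k)}\Delta_j^{(k)\top}\|$. Then
\[
\tau_k\le25\cdot4^{-k}+35(1+pv_t)^k/p.
\]
If $pv_t\le1/2$, then $\tau_k\le25\cdot4^{-k}+35v_t$ and $\rho_k\le25\cdot4^{-k}+35pv_t$.
\end{lemma}

\begin{proof}
Both iterations average a function $xz^\top W'$, where $W'$ has $t$ columns and $\E\|W'e_j\|^2\le C(1+\rho_k)$. They satisfy $\Delta_j^{(k+1)}=(I-\Sigma)\Delta_j^{(k)}+\Xi_j^{(k)}$, where $\Xi_j^{(k)}$ is centered given the past. By Condition~\ref{cond} and \eqref{eq:level}, its conditional covariance is at most
\[
C\Big(\frac{\|W'e_j\|^2}m+\frac{p\ell^2\|W'\|_F^2}{(m\mu)^2}\Big)I.
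\]
The expectation of this matrix is at most $v_t(1+\rho_k)I$. Since $\|I-\Sigma\|\le1/2$,
\[
\tau_{k+1}\le\tau_k/4+v_t(1+\rho_k),\qquad\rho_{k+1}\le\rho_k/4+pv_t(1+\rho_k),\qquad\tau_0,\rho_0\le25.
\]
The second recursion gives $1+\rho_k\le26(1+pv_t)^k$ in general, and $1+\rho_k\le26$ if $pv_t\le1/2$. Substitute these bounds and sum the geometric series.
\end{proof}

\section{Proof of Theorem~\ref{thm:cons}(i)}\label{app:cons}

Fix a noisy-sum algorithm and an event $\mathcal E$ for its transcript. Let $f(\Gamma)$ be the probability of $\mathcal E$ when the records are i.i.d.\ $\cN(0,\Gamma)$ in $\R^{p+1}$. This is a smooth function of the positive definite matrix $\Gamma$. Let $\cD$ be the symmetric matrix of differential operators whose $(a,b)$ entry is the derivative in the direction $e_ae_b^\top+e_be_a^\top$. The derivative of $f$ in the direction $uv^\top+vu^\top$ is then $u^\top(\cD f)v$. In products involving $\cD$, the operators act on $f$ only.

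\subsection{Main argument}

\paragraph{The chain.}
Let $k=\lfloor1/\gamma\rfloor+1$ and $q=\lfloor(p-1)/k\rfloor$. Choose $k$ disjoint blocks of $q$ coordinates among $2,\dots,p$. Let $H_1,\dots,H_k$ be the subspaces of $\R^{p+1}$ that they span, and let $\Pi_j$ be the projection onto $H_j$. Put $u_{-1}=e_{p+1}$, the response coordinate, and $u_0=e_1$. For $t\in[0,1]$ and vectors $u_j\in H_j$ of norm at most one, define
\[
\Gamma=I+\frac14\sum_{j=0}^kt_j\big(u_ju_{j-1}^\top+u_{j-1}u_j^\top\big),\qquad t_0=\dots=t_{k-1}=1,\quad t_k=t.
\]
Then $\|\Gamma-I\|\le1/2$, so $\cN(0,\Gamma)\in\cP_p$. Since $\E[xy]=e_1/4$, we have $\theta_1=(\Sigma^{-1})_{11}/4$.

Draw $u_1,\dots,u_k$ independently and uniformly from the unit spheres of their blocks. The Neumann series expresses $(\Sigma^{-1})_{11}$ as a sum over closed walks from $0$ on the path $0,1,\dots,k$, where the edge $\{j-1,j\}$ has weight $t_j/4$. All terms are nonnegative because these walks have even length. Thus $\theta_1$ depends on $t$ only. The walk that goes to $k$ and returns shows that its values at $t=1$ and $t=0$ differ by at least $16^{-k}/4$.

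We will prove that, uniformly over algorithms, events and $t$,
\begin{equation}\label{eq:goal}
\Big|\frac{d}{dt}\E f(\Gamma)\Big|\le C_k\big(p^{1-k\gamma}+p^{-\gamma}\big).
\end{equation}
The right side tends to zero, since $k\gamma>1$. An estimator with radius less than $16^{-k}/8$ would give an event whose probability changes by at least $1/2$ between $t=0$ and $t=1$. So \eqref{eq:goal} proves the theorem.

\paragraph{Integration by parts.}
Call a law on $H_j$ admissible if it is rotation invariant and supported in the unit ball. If $u$ is uniform on the sphere of radius $\rho$ in $H_j$, the divergence theorem shows that $\E[u^\top G(u)]$ equals $\rho^2/q$ times the mean of $\dvg G$ over the ball of radius $\rho$. Now mix over $\rho$. For every admissible $\nu$, we obtain an admissible $\nu^*$ and a number $c_\nu\in[0,1]$ such that
\begin{equation}\label{eq:stein}
\int u^\top G(u)\,d\nu=\frac{c_\nu}q\int\dvg G\,d\nu^*
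\end{equation}
for every smooth vector field $G$ on the unit ball of $H_j$.

For $1\le r\le k$, let $\mathbf j=(j_0,\dots,j_r)$ be a nearest-neighbor walk on $\{0,\dots,k\}$ with $j_0=k$. Define
\[
\cD_{\mathbf j}=\cD\,\Pi_{j_{r-1}}\cD\cdots\Pi_{j_1}\cD,\qquad
M_r=\sup\big|\E\big[u_{j_r}^\top(\cD_{\mathbf j}f)(\Gamma)\,u_k\big]\big|.
\]
The supremum is over such walks, over $t$, and over independent $u_1,\dots,u_k$ with admissible laws. The left side of \eqref{eq:goal} equals $\frac14|\E[u_{k-1}^\top(\cD f)u_k]|$, which is at most $M_1$.

Suppose that $r<k$, so that $j=j_r\ge1$. Apply \eqref{eq:stein} in the variable $u_j$ to the field $G=\Pi_j(\cD_{\mathbf j}f)(\Gamma)u_k$. This field depends on $u_j$ through $\Gamma$, and also through its last factor when $j=k$. The chain rule gives
\[
\dvg G=\frac14\sum_{j'=j\pm1,\ j'\le k}t_{\max\{j,j'\}}\;u_{j'}^\top(\cD\,\Pi_j\cD_{\mathbf j}f)\,u_k\;+\;\mathbf 1\{j=k\}\,\tr(\Pi_k\cD_{\mathbf j})f.
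\]
The terms of the sum belong to walks of length $r+1$. The last term occurs only if $r\ge2$. Put $L=N+\sqrt p\le2p^{1-\gamma}$. Lemma~\ref{lem:high} then yields
\[
M_r\le\frac1q\Big(M_{r+1}+\mathbf 1\{r\ge2\}\,C_r\big(L^r+Np^{r/2}\big)\Big),\qquad r<k.
\]
For $r=k$, apply Lemma~\ref{lem:high} with $Q_1=u_ku_{j_k}^\top$, whose Frobenius norm is at most one. This gives $M_k\le C_k(L^k+Np^{(k-1)/2})\le C_kL^k$. Iterating, and using $q\ge p/(2k)$ for large $p$, we obtain
\[
M_1\le C_k\Big(\frac{L^k}{q^{k-1}}+\sum_{r=2}^{k-1}\frac{L^r+Np^{r/2}}{q^r}\Big)\le C_k\big(p^{1-k\gamma}+p^{-\gamma}\big).
\]
This proves \eqref{eq:goal}. \qed

\subsection{Supporting lemmas}

By a network we mean a finite multigraph with a Hilbert--Schmidt tensor at each vertex, having one slot for each incident edge end, and with an operator of norm at most one on each edge. Its value is the scalar obtained by contracting the two slots of every edge through its operator. The following two facts are standard.

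\begin{lemma}\label{lem:tensor}
\begin{enumerate}[(i)]
\item The absolute value of a network is at most the product of the Frobenius norms of its vertex tensors and of the operators on its loops.
\item Let $\varphi_\Gamma$ be the $\cN(0,\Gamma)$ density, with $\Gamma\succeq\frac12I$. For $m\ge1$, a Hilbert-valued function $H$ and a constant vector $\Omega$,
\[
\Big\|\int H(z)\otimes\nabla^{\otimes m}\varphi_\Gamma(z)\,dz\Big\|_F\le\sqrt{2^mm!}\;\|H-\Omega\|_{L^2(\varphi_\Gamma)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the Cauchy--Schwarz inequality, contracting a loop with operator $Q$ multiplies the norm of its tensor by at most $\|Q\|_F$. Each remaining operator can be absorbed into an adjacent tensor without increasing its norm. Now merge two vertices by contracting all the edges between them. This is a matrix product, so the new norm is at most the product of the old ones, and it creates no loop. Repeat until one vertex remains.

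(ii) Subtracting $\Omega$ does not change the integral. For $\Gamma=I$, the bound with constant $\sqrt{m!}$ is Bessel's inequality for the Hermite polynomials of degree $m$, summed over the coordinates of $H$. A change of variables applies $\Gamma^{-1/2}$ to each of the $m$ slots, and $\|\Gamma^{-1/2}\|\le\sqrt2$.
\end{proof}

The expression in the next lemma is a sum of polynomially many derivatives of order $r$. The lemma shows that, for $N\ge\sqrt p$ and apart from one diagonal term, the whole sum is only of order $N^r$.

\begin{lemma}[Higher-order score attack]\label{lem:high}
Let $\|\Gamma-I\|\le1/2$, and let $Q_1,\dots,Q_r$ be fixed matrices of operator norm at most one. Then
\[
\big|\tr(Q_1\cD\,Q_2\cD\cdots Q_r\cD)f(\Gamma)\big|\le C_r\Big\{(N+\sqrt p)^r+N\prod_{j=1}^r\|Q_j\|_F\Big\}.
\]
\end{lemma}

\begin{proof}
Let $F(z_1,\dots,z_n)$ be the probability of $\mathcal E$ given the data. By the heat equation, $\cD$ acts on $\prod_i\varphi_\Gamma(z_i)$ as $\sum_i\nabla_i\nabla_i^\top$, where $\nabla_i$ is the gradient in $z_i$. So the quantity to be bounded is the sum, over $(i_1,\dots,i_r)\in\{1,\dots,n\}^r$, of
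\begin{equation}\label{eq:term}
\int F(z_1,\dots,z_n)\,\Big[\prod_{j=1}^r\nabla_{i_{j-1}}^\top Q_j\nabla_{i_j}\Big]\prod_{i=1}^n\varphi_\Gamma(z_i)\,dz_1\cdots dz_n,\qquad i_0=i_r.
\end{equation}
Fix one tuple, and let $J$ be its set of distinct indices. The tuple is a closed walk on $J$ whose $j$th edge carries $Q_j$. This edge is a loop when $i_{j-1}=i_j$.

By Lemma~\ref{lem:insert}, $F$ is the $\PP_{-J}$-expectation of $\mathbf 1_{\mathcal E}$ times the ratio \eqref{eq:insert}. We write this ratio as a network. The map $\Psi(v)=\bigoplus_{m\ge0}v^{\otimes m}/\sqrt{m!}$ satisfies $\langle\Psi(v),\Psi(-v')\rangle=e^{-\langle v,v'\rangle}$. For $i\in J$, put
\[
H_i(z)=h_i(z)\bigotimes_{l\in J\setminus\{i\}}\Psi\big(\operatorname{sign}(l-i)\,\Phi_i(z)\big),\qquad\Omega=\bigotimes_{l\in J\setminus\{i\}}\Psi(0).
\]
Then \eqref{eq:insert} is the contraction of the tensors $H_i(z_i)$ along the complete graph on $J$. The tensor product in $H_i(z)$ is at squared distance $e^{(|J|-1)\|\Phi_i(z)\|^2}-1\le C_r\mu^2$ from the unit vector $\Omega$. Therefore
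\begin{equation}\label{eq:H}
\|H_i(z)-\Omega\|\le C_r\big(|h_i(z)-1|+\mu\big).
\end{equation}

The law $\PP_{-J}$ does not depend on the records in $J$. We may therefore fix the transcript and the other records, and integrate over $(z_i)_{i\in J}$ first; the moment bounds of Lemma~\ref{lem:insert} justify the exchange. Each $H_i$ is then a function of $z_i$ alone. The inner integral is the value of a network on $J$, whose edges are those of the complete graph together with those of the walk. Its tensor at $i$ is $\int H_i\otimes\nabla^{\otimes m_i}\varphi_\Gamma$, where $m_i\in[2,2r]$ is the degree of $i$ in the walk. By Lemma~\ref{lem:tensor}, the absolute value of \eqref{eq:term} is at most
\[
C_r\prod_{j\text{ loop}}\|Q_j\|_F\cdot\E_{-J}\prod_{i\in J}\|H_i-\Omega\|_{L^2(\varphi_\Gamma)}\le C_r\,\mu^{|J|}\prod_{j\text{ loop}}\|Q_j\|_F.
\]
The last step uses H\"older's and Jensen's inequalities, \eqref{eq:H} and Lemma~\ref{lem:insert}.

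The $n$ tuples with $|J|=1$ contribute at most $C_rN\prod_j\|Q_j\|_F$. For $\nu\ge2$, there are at most $r^rn^\nu$ tuples with $|J|=\nu$. A closed walk through $\nu\ge2$ vertices has at most $r-\nu$ loops, and $\|Q_j\|_F\le\sqrt{p+1}$. So these tuples contribute at most $C_rN^\nu p^{(r-\nu)/2}$. Summing over $\nu$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:ext}}\label{app:ext}

Run \eqref{eq:gd} without clipping or noise on a data set $D$, using $K=\lceil\ell\rceil$ batches $\mathcal B_0,\dots,\mathcal B_{K-1}$ of size $m=\lfloor n/K\rfloor$. Put $g(D)=\theta_1^{(K)}$. Lemma~\ref{lem:gd} now holds with $v_1=C_1/m$, and gives
\[
\E(g(D)-\theta_1)^2\le C\ell/n,\qquad\sum_{k\le K}\E\|\theta^{(k)}-\theta\|^2\le C.
\]

\paragraph{A typical set.}
Let $\widehat\Sigma_k=m^{-1}\sum_{i\in\mathcal B_k}x_ix_i^\top$ and $a_k=(I-\widehat\Sigma_{k+1})\cdots(I-\widehat\Sigma_{K-1})e_1$. For $i\in\mathcal B_k$, let $R_i=y_i-x_i^\top\theta^{(k)}$. With $L=C\sqrt\ell$, let $\mathcal G$ be the set of data sets for which
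\[
\widehat\Sigma_k\preceq2I,\qquad|a_k^\top x_i|\le L,\qquad|R_i|\le L\qquad\text{for all }k\text{ and all }i\in\mathcal B_k.
\]
For $m\ge Cp$, sub-Gaussian covariance concentration \cite[Remark~5.40]{Ver} gives $\|\widehat\Sigma_k-\Sigma\|\le1/2$ except with probability $2e^{-cm}$. When this holds for all $k$, we have $\|a_k\|\le1$. Markov's inequality gives $\max_k\|\theta^{(k)}\|\le C$ with probability at least $0.95$. Both $a_k$ and $\theta^{(k)}$ are independent of batch $k$. So \eqref{eq:tail} shows that $\PP(D\in\mathcal G)\ge0.9$ for every $P\in\cP_p$.

\paragraph{Stability on the typical set.}
Let $D\in\mathcal G$, and let $D^S$ be obtained by setting the records in a set $S$ to zero. Write $S_k=S\cap\mathcal B_k$. Let $\delta_k$ be the $k$th iterate on $D$ minus the $k$th iterate on $D^S$, and let $\bar\Sigma_k\preceq\widehat\Sigma_k$ be the batch matrices of $D^S$. Then $\delta_0=0$ and
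\[
\delta_{k+1}=(I-\bar\Sigma_k)\delta_k+\frac1m\sum_{i\in S_k}x_iR_i=(I-\widehat\Sigma_k)\delta_k+\frac1m\sum_{i\in S_k}x_i(R_i+x_i^\top\delta_k).
\]
We have $\|I-\bar\Sigma_k\|\le1$ and $\|\sum_{i\in S_k}x_iR_i\|\le L\sqrt{2m|S_k|}$. The first form of the recursion thus gives $\|\delta_k\|\le L\sqrt{2K|S|/m}$ for all $k$. The second form gives
\begin{align*}
|g(D)-g(D^S)|&\le\frac1m\sum_k\sum_{i\in S_k}|a_k^\top x_i|\big(|R_i|+|x_i^\top\delta_k|\big)\\
&\le\frac Lm\sum_k\Big(L|S_k|+\sqrt{2m|S_k|}\,\|\delta_k\|\Big)\le\frac{(2K+1)L^2|S|}m.
\end{align*}
If $D,D'\in\mathcal G$ differ exactly on $S$, then $D^S=D'^S$. Hence $g$ is $\Lambda$-Lipschitz on $\mathcal G$ for the Hamming distance $d_H$, with $\Lambda=2(2K+1)L^2/m\le C\ell^3/n$.

\paragraph{Extension.}
The function $\bar g(D)=\inf_{D'\in\mathcal G}\{g(D')+\Lambda\,d_H(D,D')\}$ agrees with $g$ on $\mathcal G$ and has sensitivity at most $\Lambda$ everywhere. It is semialgebraic, hence measurable. Adding $\cN(0,\Lambda^2/\mu^2)$ noise to $\bar g(D)$ gives a $\mu$-GDP estimator, and Chebyshev's inequality gives the stated error bound. \qed

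\end{document}
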